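\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-1}
\usepackage{bm,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\bm{x}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{Full replica symmetry breaking near the SAT-UNSAT transition\\
of the $p$-body linearized perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $\alpha N$ Gaussian linear equations on the $N$-dimensional
sphere, with a cost equal to the sum of the $p$-th powers of the absolute
residuals. Ikeda conjectured that this model breaks replica symmetry for
$p>2$, in the manner of a structural glass, and asked how this affects the
SAT-UNSAT transition at $\alpha=1$. Starting from the recently proved Parisi
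formula, we show that replica symmetry is broken at low temperature for all
$\alpha>1$. We then determine the whole phase diagram in a small interval
$1<\alpha\le\alpha_0$ that does not depend on $p$. There is no one-step
phase in this interval: below an explicit temperature, the Parisi measure
has a positive density on an interval and one atom at its top. For these
$\alpha$ and all $2<p\le\infty$, it follows that the minimum $\ell_p$ norm
of the residuals is given by a convex stochastic control problem and can be
approximated arbitrarily well in polynomial time. We also compute the
leading correction to its replica symmetric value as $\alpha\downarrow1$.
For $p\ge8$ and large $\alpha$, the support of the Parisi measure can be
disconnected.
\end{abstract}

\maketitle

\section{Introduction}

A random constraint satisfaction problem passes from a satisfiable (SAT) to
an unsatisfiable (UNSAT) phase when the number $\alpha$ of constraints per
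variable crosses a threshold. For continuous variables the standard example
is the spherical perceptron, whose threshold is a mean-field version of
jamming~\cite{FP,FPSUZ}. Its convex case is replica
symmetric~\cite{Gardner,ST}. In nonconvex problems one expects replica
symmetry breaking (RSB), and the type of breaking matters. One-step RSB, as
in structural glasses, leaves a gap in the set of overlaps, which is expected
to obstruct algorithms. Full RSB without a gap allows message passing to
reach the ground state~\cite{Montanari,EAS,MZ}.

Ikeda~\cite{Ikeda} studied a particularly simple model: homogeneous linear
equations on a sphere, with a quadratic cost. It is solved by
diagonalization and becomes UNSAT at $\alpha=1$. He proposed replacing the
square by a power $p>2$. He conjectured that the new model has one-step or
higher RSB, with a phase diagram closer to that of structural glasses, and
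asked how the one-step transition affects the SAT-UNSAT transition. The
ground state of this model is also a basic geometric quantity, the minimum of
$\|A\bx\|_p$ over a Euclidean sphere for a Gaussian matrix $A$. This is the
least singular value for $p=2$, and the inradius of a symmetric Gaussian
polytope for $p=\infty$.

A Parisi formula for spherical perceptrons, predicted in Ref.~\cite{GR}, was
recently proved for bounded continuous costs in the preprint~\cite{OAI1}. We
rely on this result. It leaves open the shape of the minimizer, called the
Parisi measure. For the Sherrington--Kirkpatrick model, interval support was
proved by Zhou near the critical temperature~\cite{Zhou}, by Lopatto
throughout the glass phase~\cite{Lopatto}, and by Chen at zero
temperature~\cite{Chen}. For the perceptron with margin $-1$ at jamming,
Ref.~\cite{OAI2} excludes gaps close to overlap one. The perceptron
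algorithms of Refs.~\cite{EAS,MZ} need more than this to be optimal, namely
the absence of any gap.

Here we answer Ikeda's question. Theorem~\ref{th:phase} confirms RSB for all
$p>2$ and $\alpha>1$. It also shows that, for $\alpha$ between one and an
absolute constant $\alpha_0$, the entire glass phase has full RSB with no
gap, so that no one-step transition reaches the SAT-UNSAT point. In the same
range, Theorem~\ref{th:gs} gives the ground state and an efficient algorithm
for all $2<p\le\infty$. Theorem~\ref{th:crit} shows that RSB leaves the
leading critical behavior of the energy unchanged, and finds the first term
that it does change. The main new tool is Lemma~\ref{le:key}, an inequality
for the Parisi equation that is uniform in the temperature and in the cost.
As usual, statements about RSB refer to the Parisi measure.

Section~\ref{sec:model} introduces the model and its variational problem.
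Section~\ref{sec:key} proves the main inequality, and Sec.~\ref{sec:phase}
derives the phase diagram. Section~\ref{sec:gs} treats the ground state, and
Sec.~\ref{sec:crit} the limit $\alpha\downarrow1$. Open problems are listed
in Sec.~\ref{sec:sum}.

\section{$p$-body model}
\label{sec:model}

Let $\bxi^1,\dots,\bxi^M$ be independent standard Gaussian vectors in
$\mathbb R^N$, with $M=\lfloor\alpha N\rfloor$. On the sphere
$\bx\cdot\bx=N$, with uniform probability measure $d\bx$, set
\begin{align}
h_\nu=\frac{\bx\cdot\bxi^\nu}{\sqrt N},\qquad
V_N=\sum_{\nu=1}^M v(h_\nu),\qquad
Z_N=\int e^{-\beta V_N}d\bx,\qquad \beta=\frac1T .
\end{align}
We call $v$ \emph{admissible} if it is even, $C^1$ and of polynomial growth,
$v(0)=0$, $v'$ is nonnegative and convex on $[0,\infty)$, and $v$ is not a
multiple of $h^2$. The model of Ref.~\cite{Ikeda}, normalized to have an
extensive energy, is $v=|h|^p$ with $p>2$. Below, $g$ is a standard Gaussian
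variable and $B$ is a standard Brownian motion.

Let $m$ be the distribution function of a probability measure $\zeta$ on
$[0,1]$, and let $\lambda(q)=\int_q^1m$. The Parisi functional is
\begin{align}
\PP(m)&=\alpha\VV(m)+\frac12\int_0^1\Big(\frac1{\lambda(q)}-\frac1{1-q}\Big)dq,
\label{eq:P}\\
\VV(m)&=\sup_u\E\Big[-\beta v\Big(B_1+\int_0^1mu\,dq\Big)
-\frac12\int_0^1mu^2dq\Big],
\end{align}
where $u$ ranges over progressively measurable controls with
$\E\int mu^2<\infty$. The main theorem of Ref.~\cite{OAI1} states that, for
\emph{bounded} continuous $v$, $N^{-1}\log Z_N\to\inf_m\PP(m)$ in
expectation and in probability. We extend it to admissible $v$ below. Let
$\MM$ be the set of $m$ that equal one on $[\bar q,1]$ for some $\bar q<1$.

We first fix an admissible $v$ and an arbitrary $m\in\MM$. Dots denote
derivatives in $q$, and primes denote derivatives in $y$. Let $f$ and $Y$
solve
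\begin{align}
\dot f+\tfrac12f''+\tfrac m2f'^2=0,\quad f(1,y)=-\beta v(y);\qquad
dY_q=mf'(q,Y_q)\,dq+dB_q,\quad Y_0=0 .\label{eq:pde}
\end{align}
At $q=\bar q$, the derivatives of $f$ of order two and higher are bounded.
Indeed, they are given by the cumulants of the law
\begin{align}
{\rm const}\times\exp\big[-\beta v(h)-(h-y)^2/2\lambda\big]\,dh,\label{eq:law}
\end{align}
which is log-concave with variance at most $\lambda$. For step functions $m$,
the equation is solved by the Cole--Hopf transformation, and the maximum
principle carries these bounds to $q\le\bar q$ uniformly in $m$. For general
$m$, $f$ and its $y$-derivatives are locally uniform limits of those for step
functions, as in Refs.~\cite{AC,JT}. The function $f$ is nonpositive, even
and concave. The drift of $Y$ therefore points to the origin, and $|Y_q|$ is
stochastically dominated by $|B_q|$.

It is convenient to use the variables
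\begin{align}
k=\frac m\lambda,\qquad t(q)=\int_0^q\lambda^{-2},\qquad
\phi=-\lambda f',\qquad \bar h=y-\phi,\qquad s=\phi',\qquad r=\bar h'=1-s .
\end{align}
With $\LL=\partial_q+\frac12\partial_y^2-k\phi\,\partial_y$, differentiation
of Eq.~(\ref{eq:pde}) gives
\begin{align}
\LL f'=\LL\bar h=0,\qquad \LL r=krs,\qquad \LL r'=k(2-3r)r' .\label{eq:L}
\end{align}
At $q=\bar q$, the first three cumulants of the law~(\ref{eq:law}) are
$\bar h$, $\lambda r$ and $\lambda^2r'$. The GHS inequality of
Ref.~\cite{EMN} says that the third cumulant of a law proportional to
$e^{-V(h)+bh}dh$ is nonpositive when $b\ge0$, $V$ is even and $C^1$, and $V'$
is convex on $[0,\infty)$. Hence $r'(\bar q,y)\le0$ for $y\ge0$. Also,
$r(\bar q,\cdot)$ is not constant, because $v$ is not quadratic. Now apply
the Feynman--Kac formula to Eq.~(\ref{eq:L}), killing the diffusion at $y=0$
in the case of $r'$. Since $\bar q$ may be increased, we get
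\begin{align}
0<r<1,\qquad r'<0\ \text{ for }y>0,\qquad\text{for all }q<1 .\label{eq:ghs}
\end{align}

Inside expectations and stochastic integrals, functions are evaluated at
$(q,Y_q)$. By Eq.~(\ref{eq:L}),
\begin{align}
F_q:=-f'(q,Y_q)=\int_0^q\frac s\lambda\,dB,\qquad
\bar h(q,Y_q)=\int_0^q r\,dB .\label{eq:mart}
\end{align}
These martingales end at $\beta v'(Y_1)$ and $Y_1$, respectively. We define
\begin{align}
U(q)=\E s^2,\qquad
\Gamma(q)=\alpha\E F_q^2-t(q)=\int_0^q\frac{\alpha U-1}{\lambda^2}.
\label{eq:Gamma}
\end{align}
In the language of replicas, $1-\alpha U$ is the replicon eigenvalue.

\begin{lemma}\label{le:parisi}
For admissible $v$, $\PP$ has a unique minimizer in $\MM$, and
$N^{-1}\log Z_N$ converges in probability to the minimum $\PP_*$. Every point
$q$ in the support of the minimizing measure $\zeta$ maximizes
$\int_0^q\Gamma$. In particular,
\begin{align}
\Gamma(q)=0,\qquad \alpha U(q)\le1\qquad(q\in{\rm supp}\,\zeta).\label{eq:opt}
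\end{align}
\end{lemma}

\begin{proof}
We use a martingale duality of the kind developed in
Refs.~\cite{Mourrat,OAI2}. Let $G_q=\int_0^qz\,dB$ be square integrable, and
let $*$ denote the convex conjugate. The inequalities
$-\beta v(h)\le(\beta v)^*(G_1)-G_1h$ and $-G_qu-u^2/2\le G_q^2/2$ give
\begin{align}
\VV(m)\le\E\big[(\beta v)^*(G_1)-G_1B_1\big]+\frac12\int_0^1m\,\E G_q^2\,dq .
\label{eq:dual}
\end{align}
Both are equalities for $G=F$ and $u=-F$. Thus $u=-F$ is optimal, and
\begin{align}
\VV(\tilde m)\le\VV(m)+\frac12\int_0^1(\tilde m-m)\,\E F_q^2\,dq .\label{eq:tan}
\end{align}
Since $\E F_q^2\le\beta^2\E v'(g)^2$, $\VV$ is Lipschitz in $L^1$. So $\PP$
has a minimizer among measures on $[0,\bar q]$. By Eq.~(\ref{eq:tan}), it
satisfies $\int(\tilde m-m)\Gamma\ge0$ for every competitor. This means that
$\zeta$ is carried by the maximizers of $\int_0^q\Gamma$ on $[0,\bar q]$.
Because $t\ge q/(1-q)$, we have $\Gamma<0$ beyond some $\hat q<1$ independent
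of $m$. The minimum is therefore the same for all $\bar q>\hat q$. This
proves existence and Eq.~(\ref{eq:opt}), where at $q=0$ we use $\Gamma(0)=0$.

For uniqueness, write the last term of Eq.~(\ref{eq:dual}) as
$\frac12\int\lambda\E z^2$, which is jointly convex in $(1/\lambda,z)$. Given
two minimizers, average their functions $1/\lambda$ and their martingales
$F$. A harmonic mean of concave functions is concave, so the new $\lambda$
comes from an element of $\MM$. Strict convexity of $(\beta v)^*$ forces the
two martingales to agree. Since $z=s/\lambda>0$, the two functions $\lambda$
then agree as well.

Finally, let $v_R=\min(v,R)$ and $\epsilon_R=\E(v-v_R)(g)$, and mark the
corresponding objects by $R$. Jensen's inequality gives
$0\le\log(Z_{N,R}/Z_N)\le\beta\sum_\nu\langle(v-v_R)(h_\nu)\rangle_R$. The
$\nu$-th Gibbs average increases if we remove the factor
$e^{-\beta v_R(h_\nu)}$, which is nonincreasing in $|h_\nu|$. Hence
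$\E\log(Z_{N,R}/Z_N)\le\beta M\epsilon_R$.

For a step function $m$, the optimal control for $v_R$ is bounded by the
Lipschitz constant of $\beta v_R$. Approximating any $m$ from above, we may
therefore restrict $\inf\PP_R$ to step functions in $\MM$. This control also
points to the origin, since the Cole--Hopf solution is even and unimodal.
Using it as a trial control for $v$ gives
$0\le\VV_R(m)-\VV(m)\le\beta\epsilon_R$. Thus
\begin{align}
\PP_*\le\inf\PP_R\le\PP_*+\alpha\beta\epsilon_R ,\label{eq:trunc}
\end{align}
and we let $R\to\infty$.
\end{proof}

\section{Curvature of the replicon}
\label{sec:key}

By Eqs.~(\ref{eq:Gamma}) and (\ref{eq:opt}), a gap in the support forces $U$
to have a local maximum of height at least $1/\alpha$. Excluding gaps through
the shape of $\Gamma$ is the strategy of Refs.~\cite{AC,Zhou,Lopatto}. We need
an inequality that works for a whole class of terminal conditions. Put
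\begin{align}
w=rs,\qquad I=\E r'^2,\qquad W=\E\,rs^2,\qquad
J=\E\big[r''^2+6k(1-2r)r'^2+6k^2w^2\big].
\end{align}
It\^o's formula and Eq.~(\ref{eq:L}) give
\begin{align}
\dot U=I-2kW,\qquad
\dot I=\E\big[r''^2+2k(2-3r)r'^2\big],\qquad
\dot W=\E\big[k(1-3r)rs^2-(2-3r)r'^2\big].\label{eq:Udot}
\end{align}
Where $m$ is $C^1$ we have $\dot k=k^2+\dot m/\lambda$, and therefore
\begin{align}
\ddot U=2k\dot U+J-2\dot mW/\lambda .\label{eq:Uddot}
\end{align}

\begin{lemma}\label{le:key}
Let $\delta_0=2\times10^{-4}$. Take any admissible $v$, any $\beta>0$, any
$m\in\MM$ and any $q\in(0,1)$. If $U\ge1-\delta_0$ and $I=2kW$ at $q$, then
$J(q)>0$.
\end{lemma}

The difficulty is the negative term of $J$ on the set $r>1/2$, for which we
have no uniform smallness estimate. We control it by integration by parts,
which requires information on the density $P(q,y)$ of $Y_q$. Let
$\theta=P'/P$ and
\begin{align}
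\psi=a\phi+b\bar h,\qquad a=\frac1{\lambda^2t},\qquad
b=\frac1{\lambda(0)\lambda t}.
\end{align}

\begin{lemma}\label{le:dens}
For $0<q<1$, $\theta$ grows at most linearly in $y$, and
\begin{align}
\theta'\ge-ks-\frac1q,\qquad \E r''^2\ge\frac Iq,\qquad
\theta\ge-\psi\ \text{ for }y\ge0 .\label{eq:dens}
\end{align}
\end{lemma}

\begin{proof}
The Girsanov density of $Y$ is $\exp\int_0^qm\,df(\tau,B_\tau)$. Integrate by
parts and condition on the endpoint. With $B^\circ$ a Brownian bridge on
$[0,q]$, we get
\begin{align}
P(q,y)=\frac{e^{-y^2/2q+m(q)f(q,y)}}{\sqrt{2\pi q}}\,
\E\exp\Big[-\int_{[0,q]}f\Big(\tau,\frac{\tau y}q+B^\circ_\tau\Big)\zeta(d\tau)\Big].
\label{eq:gir}
\end{align}
The last factor is log-convex in $y$, which proves the first bound. That
bound and $\int P=1$ imply that $P$ is bounded. The logarithm of the last
factor is thus convex, nonnegative and $O(1+y^2)$. Hence $\theta=O(1+|y|)$,
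locally uniformly in $q$.

The drift of $Y$ is nonincreasing in $y$, so the derivative of its flow lies
in $[0,1]$. The Clark--Ocone formula then gives a Poincar\'e inequality for
$Y_q$ with constant $q$. Applied to the odd function $r'$, this is the second
bound.

For the third bound, first let $m$ be a step function. The Fokker--Planck
equation gives
\begin{align}
\dot\theta=\tfrac12\theta''+(\theta+k\phi)\theta'+ks\theta-kr' .
\end{align}
We also have $\dot\phi=-\partial_q\bar h=\frac12r'-k\phi r$,
$\dot a=a(2k-a)$ and $\dot b=b(k-a)$. Substituting these, we find that
$\omega=\theta+\psi$ obeys
\begin{align}
\dot\omega=\tfrac12\omega''+(\theta+k\phi)\omega'+(ks-\psi')\omega
+(k-a+b)(\psi r-r') .\label{eq:omega}
\end{align}
Since $m$ is nondecreasing, $1/\lambda-1/\lambda(0)=\int_0^qm\lambda^{-2}\le mt$,
that is, $a-b\le k$. Together with Eq.~(\ref{eq:ghs}), this makes the last
term of Eq.~(\ref{eq:omega}) nonnegative for $y\ge0$.

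On the first step of $m$ we have $b=1/q$ and $a=k+1/q$, while
Eq.~(\ref{eq:gir}) gives $\theta=-y/q-k\phi$. So $\omega=0$ there. Also
$\omega(q,0)=0$ for all $q$, by symmetry. After the first step, $\omega$ and
the drift in Eq.~(\ref{eq:omega}) grow at most linearly, and $ks-\psi'$ is
bounded. The maximum principle on the half-line gives $\omega\ge0$.
Equivalently, $P\exp\int_0^y\psi$ is nondecreasing on $y\ge0$. This property
passes to the limit of general $m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:key}]
Let $K=k+1/q$. We first show that
\begin{align}
\psi^2\le K/100\qquad\text{wherever }r\ge1/10 .\label{eq:tilt}
\end{align}
From $\lambda(\tau)\le\lambda(q)+m(q)(q-\tau)$ we get
$t\ge q/[\lambda(\lambda+mq)]$, that is, $a\le K$. By Eq.~(\ref{eq:mart}),
\begin{align}
\frac{\psi(q,Y_q)}{\sqrt a}
=g-\frac1{\sqrt t}\int_0^qr\Big(\frac1\lambda-\frac1{\lambda(0)}\Big)dB,
\qquad g=\frac1{\sqrt t}\int_0^q\frac{dB}\lambda ,
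\end{align}
and $g$ is standard Gaussian. At time $q$ we have $\E r\le1-U\le\delta_0$.
Since $r$ is a submartingale, $\E r^2\le\delta_0$ at all earlier times. Hence
$\E(\psi/\sqrt a-g)^2\le\delta_0$.

Suppose that Eq.~(\ref{eq:tilt}) fails. As $|\psi|$ increases and $r$
decreases with $|y|$, the event $|\psi|/\sqrt a\le1/10$ is then contained in
the event $r\ge1/10$, whose probability is at most $10\delta_0$. Outside it,
$|\psi/\sqrt a-g|\ge(\frac1{10}-|g|)_+$. This gives
\begin{align}
\delta_0\ge\E\big(\tfrac1{10}-|g|\big)_+^2-\frac{10\delta_0}{100}
\ge2.6\times10^{-4}-\frac{\delta_0}{10},
\end{align}
which is false.

Next, put $\vartheta=-\theta r'$ and $\gamma=r'^2/s$. The function $\gamma$
is bounded, because $s'^2\le2s\sup|s''|$ for a nonnegative function $s$. We
apply $\E[G'+\theta G]=0$ to $G=wr'$, $G=\gamma r'$ and $G=\theta r'^2$, all
of which grow at most linearly:
\begin{align}
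\E\big[wr''+(1-2r)r'^2-\vartheta w\big]&=0,\\
\E\big[3\gamma r''+\gamma^2-\vartheta\gamma\big]&=0,\\
\E\big[\theta'r'^2-2\vartheta r''+\vartheta^2\big]&=0 .
\end{align}
Add these identities to $J$ with coefficients $-4k$, $14/45$ and $7/30$.
Completing the square and using $\gamma w=rr'^2$, we obtain
\begin{align}
J=\E\Big[\tfrac7{10}\big(r''+\tfrac23\gamma-\tfrac13\vartheta-\tfrac{20}7kw\big)^2
+\tfrac3{10}r''^2+\big(\tfrac23k+\tfrac43ks+\tfrac7{30}\theta'\big)r'^2+Q\Big],
\end{align}
where
\begin{align}
Q=\tfrac7{45}\vartheta^2+\tfrac83k\vartheta w+\tfrac27k^2w^2 .
\end{align}
The first two bounds of Eq.~(\ref{eq:dens}) now give
\begin{align}
J\ge\Big(\frac{2k}3+\frac1{15q}\Big)I+\E Q .
\end{align}

It remains to bound $Q$. The third bound of Eq.~(\ref{eq:dens}) says that
$\vartheta\ge-|\psi r'|$. Where $r\ge1/10$, we drop the first term of $Q$,
minimize over $kw\ge0$, and use Eq.~(\ref{eq:tilt}):
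\begin{align}
Q\ge-\tfrac{56}9\psi^2r'^2\ge-\tfrac{56}{900}Kr'^2 .
\end{align}
Where $r<1/10$, we minimize over $\vartheta$ and get
$Q\ge-\frac{80}7k^2w^2\ge-\frac87k^2rs^2$. This region contributes at least
$-\frac87k^2W=-\frac47kI$. Since $\frac23-\frac47>\frac1{15}$,
\begin{align}
J\ge\Big(\frac1{15}-\frac{56}{900}\Big)KI=\frac{KI}{225},
\end{align}
which is positive by Eq.~(\ref{eq:ghs}).
\end{proof}

\section{Phase diagram}
\label{sec:phase}

We set $\alpha_0=1/(1-\delta_0)$, and make no attempt to optimize it. The
paramagnet is $\zeta=\delta_{q=0}$, that is, $m\equiv1$. For it, $r(0,0)$
equals
\begin{align}
\sigma_\beta^2=\E\big[g^2e^{-\beta v(g)}\big]\big/\,\E\,e^{-\beta v(g)},
\end{align}
which decreases strictly with $\beta$ from $\sigma_0^2=1$. For $\alpha>1$ we
define $T_c$ by
\begin{align}
\sigma^2_{1/T_c}=1-\alpha^{-1/2},\label{eq:Tc}
\end{align}
with $T_c=0$ if there is no solution. For $v=|h|^p$ a solution always exists,
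and $T_c\propto(\alpha-1)^{p/2}$ as $\alpha\downarrow1$. For $v=h^2/2$,
Eq.~(\ref{eq:Tc}) gives the condensation temperature $\sqrt\alpha-1$ of
Ref.~\cite{Ikeda}.

\begin{theorem}\label{th:phase}
Let $v$ be admissible, let $T>0$, and let $\zeta$ be the Parisi measure.
\begin{enumerate}
\item[(a)] If $\alpha\le1$, then $\zeta$ is the paramagnet. If $\alpha>1$ and
$T<T_c$, then its support contains $0$ and at least one other point.
\item[(b)] Let $1<\alpha\le\alpha_0$. If $T\ge T_c$, then $\zeta$ is the
paramagnet. If $T<T_c$, then
\begin{align}
\zeta(dq)=\varrho(q)\,1_{(0,q_*)}(q)\,dq+c_*\,\delta_{q=q_*},
\end{align}
where $q_*,c_*\in(0,1)$ and $\varrho$ is continuous and strictly positive on
$(0,q_*)$. In both cases, $\alpha U\le1$ on all of $[0,1)$.
\item[(c)] Let $v=|h|^p$ with $p\ge8$. For all sufficiently large $\alpha$
there is a $T>T_c$ at which the support of $\zeta$ is disconnected.
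\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $\alpha\le1$, then $\alpha U<1$, so $\Gamma<0$ for $q>0$ and the
support is $\{0\}$. For any $\alpha$, suppose that the smallest point $q_1$
of the support is positive. On $(0,q_1)$ we have $\dot U=I>0$, so
$\alpha U<\alpha U(q_1)\le1$. Then $\Gamma(q_1)<0$, contrary to
Eq.~(\ref{eq:opt}). Thus $0$ is in the support. For $T<T_c$ the paramagnet
has $\alpha U(0)=\alpha(1-\sigma_\beta^2)^2>1$, so it is not the minimizer.

Before going on, we show that every $m\in\MM$ other than $m\equiv1$ satisfies
\begin{align}
r(0,0)>\sigma_\beta^2 .\label{eq:comp}
\end{align}
Mark the paramagnet by the index $1$. Then $k\le k_1=1/(1-q)$, strictly
wherever $m<1$. The difference $d=\bar h-\bar h_1$ vanishes at $q=\bar q$ and
at $y=0$, and it solves
\begin{align}
\LL d+kr_1d=-(k_1-k)\phi_1r_1 .
\end{align}
For $y>0$ the right side is nonpositive, and it is negative for small $q$.
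The maximum principle and Hopf's boundary lemma give $d'(0,0)>0$, which is
Eq.~(\ref{eq:comp}).

(b) Consider an open interval on which $m$ is constant. By
Eq.~(\ref{eq:Uddot}) and Lemma~\ref{le:key}, $\ddot U>0$ at every critical
point with $U\ge1/\alpha$. So $U$ has no local maximum of height at least
$1/\alpha$ in that interval.

Let $(q_1,q_2)$ be a gap between two points of the support. By
Eq.~(\ref{eq:opt}), $\alpha U\le1$ at both ends and
$\int_{q_1}^{q_2}(\alpha U-1)\lambda^{-2}=0$. This forces a local maximum of
the excluded kind. Hence the support is $[0,q_*]$ for some $q_*\in[0,1)$.
Moreover $\int_0^1U\lambda^{-2}=\E F_1^2<\infty$, so
$\liminf_{q\to1}U=0$. The same exclusion then gives $\alpha U\le1$ on
$[q_*,1)$.

Suppose that $q_*>0$. Then $\Gamma=0$ and $\alpha U=1$ on $[0,q_*]$. In
particular $r(0,0)=1-\alpha^{-1/2}$, and Eq.~(\ref{eq:comp}) gives $T<T_c$.
Together with (a), this identifies the transition line.

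By Eq.~(\ref{eq:Udot}), $m=\lambda I/2W$ almost everywhere on $[0,q_*)$. The
right side is continuous, so the identity holds everywhere on $[0,q_*)$, and
$m(0)=0$ because $I(0)=0$. Equation~(\ref{eq:Udot}) now shows that $I$ and
$W$ are $C^1$, hence so is $m$. Equation~(\ref{eq:Uddot}) and
Lemma~\ref{le:key} give $\varrho=\dot m=\lambda J/2W>0$. If there were no
atom at $q_*$, we would have $\dot U(q_*)=0$ and
$\ddot U(q_*+)=J(q_*)>0$. This would contradict $\alpha U\le1$ on $[q_*,1)$.

(c) Let $c_j=\E[v(g){\rm He}_j(g)]$ be the Hermite coefficients of $v$, so
that $c_2=p\E|g|^p$ and $c_4=(p-2)c_2$. Take
$\beta=0.99/(c_2\sqrt\alpha)$. Since $1-\sigma_\beta^2=\beta c_2+O(\beta^2)$,
we have $T>T_c$ for large $\alpha$. For the paramagnet,
$F_q/\beta\to\E[v'(B_1)|B_q]$ in $L^2$ as $\alpha\to\infty$. Hence
\begin{align}
\int_0^q\Gamma\to\frac{0.99^2}{c_2^2}\sum_{j\ge2}\frac{c_j^2q^j}{j!}+q+\log(1-q)
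\ge0.98\Big(\frac{q^2}2+\frac{3q^4}2\Big)+q+\log(1-q).
\end{align}
At $q=0.6$ the right side exceeds $0.366-0.317>0$. By
Lemma~\ref{le:parisi}, the paramagnet is not the minimizer. For the
minimizer, Eq.~(\ref{eq:comp}) and $T>T_c$ give $\alpha U(0)<1$. So $0$ is an
isolated point of a support that contains other points.
\end{proof}

The formulas for $m$ and $\dot m$ used here are those of the replica
analysis~\cite{FPSUZ}. Lemma~\ref{le:key} supplies the sign of $\dot m$.
Part (c) shows that some upper restriction on $\alpha$ is necessary in (b).

\section{Ground state}
\label{sec:gs}

Write $\|\bm h\|_p=(M^{-1}\sum_\nu|h_\nu|^p)^{1/p}$ and
$\|\bm h\|_\infty=\max_\nu|h_\nu|$. For a random variable, $\|\cdot\|_p$ is
the $L^p$ norm. Following Ref.~\cite{MZ}, we consider the set
\begin{align}
\KK_\alpha=\Big\{\int_0^1r_q\,dB_q:\ r\text{ progressively measurable},\
\E(1-r_q)^2\le\frac1\alpha\text{ for a.e. }q\Big\}.
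\end{align}
It is convex and weakly compact in $L^2$. Let
\begin{align}
\kappa_p(\alpha)=\min_{X\in\KK_\alpha}\|X\|_p .
\end{align}

\begin{theorem}\label{th:gs}
Let $1<\alpha\le\alpha_0$ and $2<p\le\infty$. Then
$\min_{\bx}\|\bm h\|_p\to\kappa_p(\alpha)$ in probability. For each fixed
$\epsilon>0$, a randomized algorithm running in time polynomial in $N$ finds
a point of the sphere with $\|\bm h\|_p\le\kappa_p(\alpha)+\epsilon$, with
probability tending to one.
\end{theorem}

In particular, $\kappa_\infty(\alpha)$ is the limiting inradius of
${\rm conv}\{\pm\bxi^\nu\}$. It is also the SAT-UNSAT threshold of the
nonconvex problem $|h_\nu|\le\kappa$ for all $\nu$. For these $\alpha$, that
problem is therefore solvable in polynomial time at every
$\kappa>\kappa_\infty(\alpha)$.

\begin{proof}
We start with the lower bound, for $v=|h|^p$ with $p<\infty$. By
Theorem~\ref{th:phase}(b) and Eq.~(\ref{eq:mart}), $Y_1\in\KK_\alpha$ at
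every temperature. Since $\Gamma=0$ on $[0,q_*]$, the second term of
Eq.~(\ref{eq:P}) is at most
\begin{align}
\frac12\int_0^{q_*}\frac{dq}\lambda=\frac12\int_0^1m(q)\,t(\min(q,q_*))\,dq
\le\frac\alpha2\int_0^1m\,\E F_q^2\,dq .
\end{align}
This is cancelled by the cost of the optimal control $u=-F$. Hence
\begin{align}
-T\PP_*\ge\alpha\|Y_1\|_p^p\ge\alpha\kappa_p^p .\label{eq:low1}
\end{align}
With high probability $V_{N,R}$ is $C_R\sqrt N$-Lipschitz. Restrict $Z_{N,R}$
to a cap of radius $T\sqrt N$ around its minimizer and use
Eq.~(\ref{eq:trunc}). For $T<1$ we get, with high probability,
\begin{align}
N^{-1}\min V_N\ge-T\PP_*-\alpha\epsilon_R-C_R'T(1+\log\beta).\label{eq:low2}
\end{align}
Letting $T\to0$ and then $R\to\infty$ proves the lower bound. The case
$p=\infty$ follows because $\alpha_0$ does not depend on $p$. Indeed,
$\|\bm h\|_\infty\ge\|\bm h\|_p$, and $\kappa_p\uparrow\kappa_\infty$ by weak
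compactness.

For the upper bound we use the incremental message passing of
Refs.~\cite{Montanari,EAS,MZ}, followed by a correction of the tails. Let
$X=\int r\,dB$ be optimal. Choose $R$ with $\|(|X|-R)_+\|_2\le\epsilon$,
taking $R=\kappa_\infty$ if $p=\infty$. Let $g_1,\dots,g_n$ be the normalized
increments of $B$ on a dyadic grid. Average $r-1$ over the $j$-th interval,
condition on $g_1,\dots,g_{j-1}$, multiply by $g_j$, and approximate by a
Lipschitz function. This shows that $X$ is an $L^2$ limit of variables
\begin{align}
\tilde X=n^{-1/2}\Big[\sum_{j\le n}g_j+\sum_{j<n}u_j(g_1,\dots,g_j)\Big],
\end{align}
where $u_j$ is Lipschitz, odd in its last argument, and $\alpha\E u_j^2\le1$.
Fix one with $\|(|\tilde X|-R)_+\|_2\le2\epsilon$ and
$\|\min(|\tilde X|,R)\|_p\le\kappa_p+\epsilon$.

Let $A$ have rows $\bxi^\nu/\sqrt N$. Take independent standard Gaussian
vectors $\bx^1,\bm e^1,\bm e^2,\dots$ in $\mathbb R^N$, put $\bm u^0=0$, and
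iterate
\begin{align}
\bm z^j&=A\bx^j-\bm u^{j-1},\qquad \bm u^j=u_j(\bm z^1,\dots,\bm z^j),\nonumber\\
\bx^{j+1}&=A^{\sf T}\bm u^j-\alpha\E[g_ju_j]\,\bx^j+(1-\alpha\E u_j^2)^{1/2}\bm e^j ,
\end{align}
where $u_j$ acts on each coordinate. We apply state evolution for Lipschitz
nonlinearities~\cite{JM} (see also Sec.~4.1 of Ref.~\cite{MZ}). It states
that the empirical laws of the rows of $(\bm z^j)_{j\le n}$ and of
$(\bx^j)_{j\le n}$ converge in the quadratic Wasserstein distance to a
centered Gaussian law. Its covariance satisfies $C_{1j}=\delta_{1j}$ and
$C_{i+1,j+1}=\alpha\E_C[u_iu_j]+\delta_{ij}(1-\alpha\E u_j^2)$. By oddness
and induction, $C$ is the identity. Thus $\bx=n^{-1/2}\sum_j\bx^j$ has
$|\bx|^2/N\to1$, and the empirical law of $A\bx$ converges in the same
distance to the law of $\tilde X$.

To correct the tails we use a Kashin-type inequality~\cite{Kashin}. The unit
vectors $\bm u\in\mathbb R^M$ with $\sum_\nu|u_\nu|\le c\sqrt N$ form a set
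of Gaussian width at most $\sqrt N[cL+(\alpha\E(|g|-L)_+^2)^{1/2}]$, for any
$L>0$. This is below $\sqrt N/3$ for suitable $L$ and $c$. By Gordon's escape
theorem~\cite{Gordon}, $|A^{\sf T}\bm u|\ge1/2$ on this set with high
probability. Hence
$|\bm u|\le C(|A^{\sf T}\bm u|+N^{-1/2}\sum_\nu|u_\nu|)$ for all $\bm u$. By
duality, for each $\bm d\in\mathbb R^M$ there is a $\bm y$ with
\begin{align}
|\bm y|\le C|\bm d|,\qquad\|\bm d-A\bm y\|_\infty\le C|\bm d|/\sqrt N ,
\end{align}
and convex programming finds one, with $2C$ in place of $C$.

Take for $\bm d$ the difference between $A\bx$ and its truncation to
$[-R,R]$. Then $|\bm d|=O(\epsilon\sqrt N)$. Therefore
$|\bx-\bm y|=\sqrt N(1+O(\epsilon))$ and
$\|A(\bx-\bm y)\|_p\le\kappa_p+O(\epsilon)$. Rescaling $\bx-\bm y$ to the
sphere completes the proof.
\end{proof}

\section{Effects of replica symmetry breaking}
\label{sec:crit}

We now approach the SAT-UNSAT point. The replica symmetric value, which is
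also the lower bound given by Gordon's comparison inequality, is
\begin{align}
\kappa_p^{\rm RS}=\min\{\|X\|_p:\ \E(X-g)^2\le1/\alpha\}.
\end{align}
Let $\eta=\sqrt\alpha-1$ and $p^*=p/(p-1)$, with $p^*=1$ for $p=\infty$. Let
$g,g_q$ be standard Gaussians with correlation $q$. For finite $p$, put
\begin{align}
\Phi_p(q)=\frac{\E|gg_q|^{p^*-2}}{(\E|g|^{p^*-2})^2}
={}_2F_1\Big(\frac{p-2}{2p-2},\frac{p-2}{2p-2};\frac12;q^2\Big),\qquad
C_p=\int_0^1\Phi_p^2-\Big(\int_0^1\Phi_p\Big)^2 .
\end{align}
As $q\to1$, $\Phi_p$ stays bounded for $p<3$, diverges logarithmically for
$p=3$, and grows like $(1-q)^{p^*-3/2}$ for $p>3$. So $0<C_p<\infty$.

\begin{theorem}\label{th:crit}
Fix $2<p\le\infty$. As $\alpha\downarrow1$, we have
$\kappa_p^{\rm RS}\sim\eta/\|g\|_{p^*}$ and
\begin{align}
\frac{\kappa_p}{\kappa_p^{\rm RS}}-1\sim
\begin{cases}
C_p\,\eta^2/8,&p<\infty,\\
\eta^2\log(1/\eta)/8,&p=\infty .
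\end{cases}\label{eq:corr}
\end{align}
For $v=|h|^p$ with $p<\infty$, and fixed $q\in(0,1)$, the Parisi measure
satisfies
\begin{align}
\lim_{\alpha\downarrow1}\limsup_{T\to0}
\Big|\frac{m(q)}{\eta\,\lambda(0)}-\frac12\frac{d\Phi_p}{dq}\Big|=0 .\label{eq:shape}
\end{align}
\end{theorem}

\begin{proof}
We first solve the replica symmetric problem. Define $H(g)$ by
$H+\chi|H|^{p-2}H=g$ if $p<\infty$, and as the truncation of $g$ to
$[-1/\chi,1/\chi]$ if $p=\infty$. Choose $\chi>0$ so that $D=g-H(g)$ has
$\E D^2=1/\alpha$. Set
\begin{align}
\rho=\E H'(g),\qquad n(\tau)=\E[H'(g)H'(g_\tau)]\le\rho,\qquad
\bar n=\int_0^1n=\E H^2<\rho,\qquad \delta=1-\frac1\alpha=2\rho-\bar n .
\end{align}
If $\E(X-g)^2\le1/\alpha$, then $\E XD\ge1-\rho-1/\alpha=\rho-\bar n$. This
bound and H\"older's inequality are both equalities for $X=H(g)$. Therefore
$\kappa_p^{\rm RS}=\|H(g)\|_p=(\rho-\bar n)/\|D\|_{p^*}$.

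As $\alpha\downarrow1$ we have $\chi\to\infty$. For finite $p$,
$\chi^{p^*-1}H'(g)$ tends to $(p^*-1)|g|^{p^*-2}$. It is bounded by
$|g|^{p^*-2}$, because $H'\le H/g$. Dominated convergence gives
$n/\rho^2\to\Phi_p$ in $L^2[0,1]$ and $\max n=\E H'^2=o(\rho)$. For
$p=\infty$, the bivariate Gaussian density gives
\begin{align}
n(\tau)\le\frac{C\rho^2}{\sqrt{1-\tau}},\qquad
n(\tau)=\frac{\rho^2}{\sqrt{1-\tau^2}}\Big[1+O\Big(\frac{\rho^2}{1-\tau}\Big)\Big].
\end{align}
Together with $n\le\rho$, this yields
$\int n^2=\rho^4[\log(1/\rho)+O(1)]$. In both cases $\bar n=O(\rho^2)$, so
$\rho\sim\eta$ and $\kappa_p^{\rm RS}\sim\eta/\|g\|_{p^*}$. With
$\Delta=\rho^{-2}\int(n-\bar n)^2$, Eq.~(\ref{eq:corr}) is now equivalent to
\begin{align}
(\kappa_p/\kappa_p^{\rm RS})^2=1+(1+o(1))\Delta/4 .\label{eq:goal}
\end{align}

We prove both bounds by a deterministic change of time $\tau=\tau(q)$. Let
$\tilde B$ be the Brownian motion with
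$d\tilde B_\tau=(d\tau/dq)^{1/2}dB_q$, and let
$\tilde r_\tau=\E_gH'(\tilde B_\tau+\sqrt{1-\tau}\,g)$. Then
$\E\tilde r_\tau=\rho$ and $\E\tilde r_\tau^2=n(\tau)$.

For the lower bound, put
\begin{align}
\ell(\tau)=1-\rho-\alpha^{-1/2}\big(\alpha^{-1}+n(\tau)-\bar n\big)^{1/2}
\ge\rho-\frac{n(\tau)+\bar n}2>0 ,
\end{align}
and choose $dq=\ell^2d\tau/\int_0^1\ell^2$. The variable
$\tilde D=\int_0^1(1-\tilde r)d\tilde B$ has the law of $D$. Also
$\E(1-\tilde r_\tau)^2=\alpha^{-1}+n(\tau)-\bar n\le1$. For
$X=\int r\,dB\in\KK_\alpha$, the Cauchy--Schwarz inequality gives
$\E[r_q(1-\tilde r_\tau)]\ge\ell(\tau)$, and so
$\|X\|_p\|D\|_{p^*}\ge\E X\tilde D\ge(\int\ell^2)^{1/2}$. We have
$\int\ell\ge\rho-\bar n$ and
$|\ell(\tau)-\ell(\tau')|\ge|n(\tau)-n(\tau')|/2\sqrt\alpha$. Splitting
$\int\ell^2$ into squared mean and variance, we get
$(\kappa_p/\kappa_p^{\rm RS})^2\ge1+\Delta/4\alpha$.

For the upper bound, let $\tau_1=1$ if $p<\infty$, and
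$\tau_1=1-\rho^2\sqrt{\log(1/\rho)}$ if $p=\infty$. Then $n=o(\rho)$
uniformly on $[0,\tau_1]$. Put
\begin{align}
\Lambda(n)=\frac{\rho+\sqrt{\rho^2-\delta n}}\delta,\qquad
\Omega^2=\int_0^{\tau_1}\Lambda(n(\tau))^2d\tau,\qquad
dq=\frac{\Lambda^2d\tau}{\Omega^2}.
\end{align}
Since $\delta\Lambda^2-2\rho\Lambda+n=0$, we have
$\E(1-\tilde r/\Lambda)^2=1/\alpha$. So $\KK_\alpha$ contains
\begin{align}
\int_0^1\frac{\tilde r}\Lambda\,dB=\frac1\Omega\int_0^{\tau_1}\tilde r\,d\tilde B
=\frac1\Omega\,\E_gH\big(\tilde B_{\tau_1}+\sqrt{1-\tau_1}\,g\big),
\end{align}
and Jensen's inequality gives $\kappa_p\le\kappa_p^{\rm RS}/\Omega$. We have
$\Lambda(\bar n)=1$. For $n=o(\rho)$, the first derivative of $\Lambda^2$ is
$O(1/\rho)$, and the second is
$-\frac\rho2(\rho^2-\delta n)^{-3/2}\sim-1/2\rho^2$. Expand $\Lambda^2$
around $\bar n$. The linear term integrates to zero over $[0,1]$. For
$p=\infty$, omitting $[\tau_1,1]$ changes the constant and linear terms by
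$O(1-\tau_1+\rho\sqrt{1-\tau_1})=o(\Delta)$. Hence
$\Omega^2\ge1-(1+o(1))\Delta/4$, which proves Eq.~(\ref{eq:goal}).

It remains to prove Eq.~(\ref{eq:shape}). By Eqs.~(\ref{eq:low1}) and
(\ref{eq:low2}) and Theorem~\ref{th:gs}, $\|Y_1\|_p\to\kappa_p$ as $T\to0$.
Let $\alpha\downarrow1$, with any $T<T_c$ small enough that
$\|Y_1\|_p\le(1+\eta)\kappa_p$. Then $\|Y_1\|_p\sim\eta/\|g\|_{p^*}$, while
$\E Y_1B_1=\int\E r\ge1-\alpha^{-1/2}\sim\eta$. H\"older's inequality is thus
asymptotically sharp. By uniform convexity, $Y_1/\eta$ converges in $L^p$ to
$B_1|B_1|^{p^*-2}/\E|g|^{p^*}$. It\^o's isometry then gives
\begin{align}
\E r/\eta\to1,\qquad \E r^2/\eta^2\to\Phi_p\qquad\text{in }L^1[0,1].\label{eq:L1}
\end{align}

By Eq.~(\ref{eq:L}), $\frac d{dq}\E r=k(\E r-\E r^2)$, and $k\ge1$ on
$[q_*,1)$. This is compatible with Eq.~(\ref{eq:L1}) only if $q_*\to1$. On
$[0,q_*]$, the identity $\alpha U=1$ reads $\E r^2=2\E r-\delta$. The same
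differential equation then shows that $(\delta-\E r^2)/\lambda$ is constant:
\begin{align}
\frac{\lambda(q)}{\lambda(0)}=\frac{\delta-\E r^2}{\delta-r(0,0)^2}.
\end{align}
Since $\lambda$ is concave, $\E r^2$ is convex on $[0,q_*]$. Its convergence
in Eq.~(\ref{eq:L1}) therefore extends to its derivative. As $m=-\dot\lambda$
and $\delta-r(0,0)^2\sim2\eta$, Eq.~(\ref{eq:shape}) follows.
\end{proof}

\section{Summary and discussions}
\label{sec:sum}

For every $p>2$, the $p$-body model breaks replica symmetry at low
temperature on the whole UNSAT side, as conjectured in Ref.~\cite{Ikeda}. For
$1<\alpha\le\alpha_0$, however, it does not behave as a structural glass. A
single line separates the paramagnet from a marginally stable phase with full
RSB, and the ground state can be approximated efficiently. The ground state
energy per variable vanishes as $(\eta/\|g\|_{p^*})^p$. RSB changes neither
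this exponent nor its amplitude, and first appears at relative order
$\eta^2$. For hard constraints the threshold is
$\kappa_\infty\sim\sqrt{\pi/2}\,\eta$, and the correction gains a logarithm.

The following questions remain open.
\begin{itemize}
\item Our value of $\alpha_0-1$ is very small, and the true range of full RSB
is presumably much wider. Theorem~\ref{th:phase}(c) shows that a gap
eventually opens for $p\ge8$. We have not located this point or proved that
the resulting phase has exactly one step.
\item We have described the minimizer of the Parisi functional. Identifying
it with the overlap law of the unperturbed Gibbs measure is a separate
problem.
\item The algorithm of Theorem~\ref{th:gs} is not a physical dynamics. It is
not known whether slow thermal or quantum annealing reaches the same energy.
\end{itemize}

\end{document}
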